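# Share Ratios and the Stability of a Peer-to-Peer System

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Zhu–Hajek model of a peer-to-peer swarm, a peer that has finished downloading leaves when a timer expires. This paper asks what happens when peers consult their upload counters. A finished peer owes a number of further uploads, given by any eventually constant function of the number it has already made. Apart from cases of equality, the stability region is determined for every finite mixture of such rules and every useful piece selection policy. Suppose, in particular, that the file has $K\ge4$ pieces, peers arrive empty, and each leaves once it has the file and has uploaded $m$ pieces in all. The system is stable for all arrival rates and all positive seed rates exactly when $m_K\le m<K$, where $|m_K-\sqrt{2K}|<1$. Thus a share ratio of about $\sqrt{2/K}$ cures the missing piece syndrome, while a share ratio of one is always unstable. The same proof gives matching conditions for random linear network coding over any finite field.

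## I. Introduction

A BitTorrent-like system divides a file into $K$ pieces, which peers obtain from a fixed seed and from one another. If peers leave as soon as they finish, the system can fall into the *missing piece syndrome* [2]: a growing *one-club* of peers waits for the same last piece. Zhu and Hajek [1] showed that this is prevented, at every arrival rate, if finished peers stay for an exponential time whose mean allows one more upload.

In practice, seeding is often governed by a *share ratio*, the amount uploaded divided by the amount downloaded [9]–[11]. Uploads made before completion count toward the ratio. The help that a peer gives as a seed therefore depends on its history, and through that on the condition of the swarm. Which share ratios make the swarm stable?

One might guess that the ratio has to be one. When peers arrive empty, a member of a large one-club uploads $K-1$ pieces on average while it waits, and [1] calls for one more. The guess is wrong in both directions. A ratio of one is unstable, and a ratio of about $\sqrt{2/K}$ suffices. The upload counts in a one-club turn out to be geometrically distributed. A few members therefore finish having uploaded almost nothing, and they repay their debts in copies of the rare piece.

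Theorem 1 treats general rules based on the upload counter. It allows peers to follow different rules, to arrive with pieces, and to dwell after paying their debts. Its conditions are $K+1$ inequalities. There is one for each piece, and one that excludes a second kind of instability, a growing crowd of seeds that cannot find enough peers to serve.

Section II discusses related work. Section III states the model and Theorem 1, and Section IV gives examples. Section V outlines the proof, which occupies Sections VI–VIII. Section IX treats network coding and the share ratio one, and Section X concludes. Three general lemmas are in the appendix.

## II. Related Work

The model is that of [1], which builds on [2] and [3]. Departure times there are independent of upload histories, as they are in [4]. Theorem 1 contains the stability conditions of [1] as the case of zero debts. For network coding, [1, Section VIII-B] gives necessary and sufficient conditions that differ over a finite field. Section IX closes that gap.

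Later work has mainly sought stability without seeding. Sampling rules [5], group suppression [6], and mode suppression and its refinements [7], [8] all withhold some useful transfers. In the present paper no useful transfer is withheld.

Share ratios have been studied as the economy of private communities. Hales et al. [9] describe credit shortages. Jia et al. [10], [11] model the oversupply of seeds and the long seeding times that enforcement causes. That uploads and downloads must balance, which limits any enforceable ratio, is familiar in that setting. We know of no earlier analysis connecting upload counters to the missing piece syndrome.

The potential of the helping peers used below, and its truncation, are adapted from [1]. The correction term in Lemma 4 is an instance of the perturbed test function method [12]. Lemma 10 is a standard exponential drift argument, as in [13], and Lemma 12 follows the approach of [14]. The new ingredients are the control of the upload counts in a club and an argument that avoids a global Lyapunov function.

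## III. Model and Result

Let $\mathcal F=\{1,\dots,K\}$. A *rule* is a function $\varphi:\mathbb Z_+\to\mathbb Z_+$. Finitely many rules are in use, and all are constant on $[m,\infty)$ for some integer $m\ge0$.

- **Arrivals.** Peers with collection $C\subseteq\mathcal F$ and rule $\varphi$ arrive in a Poisson process of rate $\lambda_{C,\varphi}$. The total rate is $\lambda$.
- **Contacts.** The fixed seed makes contacts at Poisson rate $U_s\ge0$, and each peer at rate $\mu>0$. The target is uniform among all $n$ peers present. If the caller has pieces that the target lacks, one of them is transferred instantly.
- **Piece selection.** The piece is chosen by any *useful policy*, meaning any distribution on the eligible pieces that depends on the types of the two parties and on the state. The uniform choice is *random useful selection*.
- **Debts.** A peer with rule $\varphi$ that completes its collection after $u$ uploads becomes a *peer seed* with debt $\varphi(u)$. Each further upload lowers a positive debt by one.
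- **Departures.** A peer seed with no debt dwells for an exponential time of rate $\gamma\in(0,\infty]$, still uploading, and then leaves. Put $\theta=\mu/\gamma$.

All clocks are independent. The *type* of an incomplete peer is $(C,\varphi,u)$, with the count $u$ capped at $m$. The type of a peer seed is its debt. The numbers of peers of each type form a Markov process $X_t$, with population $N_t$.

The arrival rates of demand for piece $k$, and for all pieces, are
$$a_k=\sum_{C\not\ni k,\ \varphi}\lambda_{C,\varphi},\qquad \Lambda=\sum_{C,\varphi}\lambda_{C,\varphi}(K-|C|).$$
We assume throughout that $\Lambda>0$ and that every piece can enter the system, either from the fixed seed or with some arrivals. If $\gamma=\infty$, we discard arrivals that are complete and have no debt.

Let $B_i$ be the number of heads before the $i$th tail in fair coin tossing, so that $B_0=0$ and $\mathbb EB_i=i$. When $a_k>0$, let $G_k$ be geometric, with
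$$\mathbb P\{G_k\ge j\}=(1-a_k/\Lambda)^j,\qquad j\ge0.$$
Define
$$\Delta_0=\sum_{C,\varphi}\lambda_{C,\varphi}\,\varphi(0)-\Lambda$$
and, for $k\in\mathcal F$,
$$\Delta_k=a_k-U_s-\theta\lambda-\sum_{C\not\ni k,\ \varphi}\lambda_{C,\varphi}\,\mathbb E\varphi(G_k)-\sum_{C\ni k,\ \varphi}\lambda_{C,\varphi}\,\mathbb E\big[B_{K-|C|}+\varphi(B_{K-|C|})\big].\tag{1}$$

The process need not be irreducible. Call it *stable* if from every state it almost surely enters a positive recurrent class, and the population has finite moments of all orders under every stationary distribution. Call it *transient* if $N_t\to\infty$ almost surely from every state.

**Theorem 1.** *Fix any useful piece selection policy.*

*(a) If $\Delta_0>0$, the process is transient. If $\Delta_k>0$ for some piece $k$, the process is not stable: from any state containing a peer with collection $\mathcal F-\{k\}$, we have $\liminf N_t/t>0$ with positive probability. In this second case the process is transient if the selection is random useful or if all peers arrive empty.*

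*(b) If $\Delta_0<0$ and $\Delta_k<0$ for all $k\in\mathcal F$, the process is stable.*

The starting state is specified in (a) because some policies never produce a peer lacking only piece $k$. If all rules are zero, then $\Delta_0=-\Lambda$ and
$$\Delta_k=\lambda(1-\theta)-U_s-\sum_{C\ni k}\lambda_C(K+1-|C|),$$
which gives the conditions of [1].

## IV. Three Examples

In these examples $K\ge2$, peers arrive empty, $U_s>0$, $\gamma=\infty$, and the useful policy is arbitrary. Let $\mathbb P\{G\ge j\}=(1-1/K)^j$, and let $\bar\varphi$ be the average rule of an arriving peer. The process is stable if
$$\bar\varphi(0)<K\qquad\text{and}\qquad\lambda\big(1-\mathbb E\bar\varphi(G)\big)<U_s,$$
and transient if either inequality is strictly reversed. We say *always stable* to mean stable for all $\lambda,U_s>0$.

**Example 1: A common share ratio.** The ratio $m/K$ is the rule $\varphi(u)=(m-u)^+$. Here
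$$R_m:=\mathbb E(m-G)^+=\sum_{j=1}^m\big[1-(1-1/K)^j\big].$$
Let $m_K$ be the least $m$ with $R_m\ge1$. The case $m=K$ is transient by Proposition 9 below. Hence **the system is always stable if and only if $m_K\le m<K$.** For $K=2$ and $K=3$ this range is empty, since $R_{K-1}$ equals $1/2$ and $8/9$ respectively.

The $j$th summand lies between $j/K-j(j-1)/(2K^2)$ and $j/K$, so
$$\frac{m(m+1)}{2K}\Big(1-\frac{m-1}{3K}\Big)\le R_m\le\frac{m(m+1)}{2K}.$$
The left side is at least one if $2K\le m^2\le3K+1$. For $K\ge4$ this holds with $m=\lceil\sqrt{2K}\rceil$. Therefore
$$\sqrt{2K}-\tfrac12<m_K\le\lceil\sqrt{2K}\rceil<K.$$
For a file of 200 pieces, the ratios that are always stable are exactly those from $0.1$ up to, but excluding, $1$.

**Example 2: A conscientious minority.** Suppose a fraction $\beta$ of the peers seed to ratio one and the others leave on completion. The system is always stable exactly when
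$$\frac1{R_K}\le\beta<1,\qquad R_K=1+(K-1)(1-1/K)^K\sim K/e.$$
For $K=200$, it is enough that $1.4\%$ of the peers return as much as they take.

**Example 3: Penalties.** Let $\varphi(0)=K-1$, $\varphi(1)=2$, and $\varphi(u)=0$ for $u\ge2$. Then $\mathbb E\varphi(G)=(K-1)(K+2)/K^2\ge1$. The system is always stable, although any peer that has uploaded twice leaves on completion. Raising the penalty $\varphi(0)$ to $K+1$ makes it transient at every arrival rate.

## V. Outline of the Proof

This section is informal. Peers with different collections exchange pieces quickly, so a large population spends most of its time concentrated on one collection $S$.

If $S=\mathcal F$, newcomers meet almost only seeds, and finish without uploading. Each removes $K-|C|$ units of debt and adds $\varphi(0)$. The total debt changes at rate $\Delta_0$.

If $|S|\le K-2$, a peer of the crowd that acquires a new piece has nothing more to get from the crowd. It stays and spreads the piece, so the crowd cannot persist.

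If $S=\mathcal F-\{k\}$, the club gains members at rate $a_k$ and supplies the other pieces at rate $\Lambda-a_k$. Uploads and removals both fall on uniformly chosen members, and removals do not alter the distribution of counts. That distribution is thus driven by dilution with zeros and by unit increments, in the proportion $a_k:(\Lambda-a_k)$. Its equilibrium is the law of $G_k$, whether the club grows or shrinks. A peer arriving with piece $k$ uploads and downloads at equal rates, so it completes with count $B_{K-|C|}$. Comparing the demand for piece $k$ with its supply gives (1).

Section VI turns these observations into drift estimates. For recurrence we must also exclude oscillation among different crowds. We show that, until the population has halved, the dominant collection can only increase.

## VI. Drift Estimates

An *event* is an arrival, a transfer, or the end of a dwell period. Let $r=r(x)\ge\lambda$ be the total event rate in state $x$, and let $Q$ be the generator. The *increments* of a function on a set of states are its changes at single events starting in that set. An event affects at most two peers, so linear functions of the state have bounded increments. Unless stated otherwise, the positive constants $c,c'$ and those implied by $O(\cdot)$ depend only on the model parameters. They may change from line to line.

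Let $M$ be the sum over peers of the number of pieces they lack, and let $\Pi=M+n$. An arrival raises $\Pi$ by at most $K+1$, and every other event lowers it by at least one. Hence
$$Q\Pi\le c_0-r,\qquad c_0=(K+2)\lambda.\tag{2}$$
If $A_t$ counts arrivals, at most $\Pi(X_0)+(K+2)A_t$ events occur by time $t$.

For a fixed collection $S$ we use the following terms.

- *Members* are peers with collection $S$. There are $x_S$ of them, and $y=n-x_S$.
- *Laggards* are peers whose collection does not contain $S$. There are $\ell$ of them.
- *Helpers* are peers whose collection is not contained in $S$. There are $z$ of them.
- $E=n-z$ counts the peers with collection contained in $S$, and $a$ is their arrival rate.

Every nonmember is a laggard or a helper, so $y\le\ell+z\le2y$. Put
$$\eta=\frac{1+\ell}{x_S},\qquad\bar\eta=\frac{1+y}{x_S}.$$
For $S\ne\mathcal F$, the members download and upload at the respective total rates
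$$d=(U_s+\mu z)\,x_S/n,\qquad b=\mu\ell\,x_S/n.\tag{3}$$
In either kind of transfer, the member involved is uniformly distributed.

Call a transfer *stray* if it involves no member. Stray transfers have rate at most $(U_s+\mu y)y/n$, whereas $r\ge b+d\ge(U_s+\mu y)x_S/n$. Their rate is therefore $O(\bar\eta r)$. If $|S|=K-1$, the recipient of a stray transfer must be a laggard, and the bound improves to $O(\eta r)$.

### A. A crowd of seeds

Let $D$ be the total debt of the peer seeds plus the sum of $\varphi(u)$ over the incomplete peers. Put $W_0=D-M$.

**Lemma 2.** *For $S=\mathcal F$ and $\eta\le1/4$, we have $QW_0=\Delta_0+O(\eta r)$.*

*Proof.* Arrivals contribute $\Delta_0$. An upload by an indebted seed lowers both $D$ and $M$ by one. Completion and departure do not themselves change $D$.

If $n_0$ seeds are dwelling, all other transfers have total rate at most $(U_s+\mu\ell+\mu n_0)\ell/n$. This is $O(\eta r)$, because $r\ge\lambda$, $r\ge\mu\ell x_{\mathcal F}/n$, and $\mu n_0\le\theta r$. ∎

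### B. The potential of the helpers

For $S=\mathcal F-\{k\}$, let $\rho=\rho(x)$ be $\theta$ plus the average of $\varphi(u)$ over the $E$ peers lacking $k$.

**Lemma 3.** *Let $S\ne\mathcal F$. There are a constant $U>0$ and a linear function $H$, with $cz\le H\le c'z$, such that whenever $\bar\eta\le1/4$,*
$$QH\ge U-O(\bar\eta r)\qquad\text{if }|S|\le K-2,\tag{4}$$
$$QH=U-(1-\rho)d+O(\bar\eta r)\qquad\text{if }|S|=K-1.\tag{5}$$

*Proof.* We assign a positive value to each type of helper and let $H$ be the total. Stray transfers contribute $O(\bar\eta r)$ and are set aside.

Suppose $|S|\le K-2$. Give value 2 to helpers whose collection is $S$ plus one piece, and value $v\in(0,1)$ to the others. Helpers of the first kind are incomplete and cannot download from members, so they lose no value. Each other helper loses value at rate $O(v)$. Downloads by members create value at rate $2d\ge c(U_s+z)$, and arrivals at rate at least $v(\lambda-a)$. For small $v$, (4) follows with $U=cU_s+v(\lambda-a)$. This is positive because every piece can enter.

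Suppose $S=\mathcal F-\{k\}$. Give a seed with debt $j$ the value $j+\theta$. Give a helper that lacks $i$ pieces, with rule $\varphi$ and count $u$, the value
$$h_\varphi(i,u)=\mathbb E[B_i+\varphi(u+B_i)]+\theta.$$
The two definitions agree at completion. Conditioning on the first toss gives, for $i\ge1$,
$$h_\varphi(i,u+1)+h_\varphi(i-1,u)-2h_\varphi(i,u)=-1.\tag{6}$$
An incomplete helper uploads to members, and downloads from them, at rate $\mu x_S/n$ each. By (6) its value has drift $-\mu x_S/n$. The same is true of an indebted seed. The value of a dwelling seed has drift $-\gamma\theta=-\mu$.

The existing helpers thus contribute
$$-\mu zx_S/n+O(zy/n)=U_s-d+O(\bar\eta r).$$
Downloads by members create value at rate $d(\rho+O(\eta))$. Adding arrivals gives (5), with
$$U=U_s+\sum_{C\ni k,\ \varphi}\lambda_{C,\varphi}\,h_\varphi(K-|C|,0)>0.\qquad∎$$

### C. Upload counts in a one-club

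Let $S=\mathcal F-\{k\}$ and suppose $a=a_k>0$. Let $\alpha_\varphi$ be the fraction of the arrivals lacking $k$ that follow rule $\varphi$. For $0\le u\le m$, let $f_{\varphi,u}$ be the fraction of the $E$ peers lacking $k$ that follow $\varphi$ and have count at most $u$. Define
$$f^*_{\varphi,u}=\alpha_\varphi\,\mathbb P\{\min(G_k,m)\le u\},\qquad w=f-f^*,\qquad R=\theta+\sum_\varphi\alpha_\varphi\,\mathbb E\varphi(G_k).$$
Set $f=f^*$ when $E=0$. The quantity $\rho$ is an affine function of $f$, equal to $R$ at $f^*$. With $|\cdot|$ the Euclidean norm, we therefore have
$$\rho-R=O(|w|),\qquad\Delta_k=a(1-R)-U.\tag{7}$$

**Lemma 4.** *There is a function $Z$ with $Z=E|w|^2+O(\ell)$ at all states. On $\{\eta\le1/4\}$ it has bounded increments and satisfies*
$$QZ\le-d|w|^2+O(\eta r).\tag{8}$$

*Proof.* Define the linear map $\nabla$ by $(\nabla f)_{\varphi,u}=f_{\varphi,u}-f_{\varphi,u-1}$ for $u<m$, where $f_{\varphi,-1}=0$, and by $(\nabla f)_{\varphi,m}=0$. Cauchy–Schwarz gives $w\cdot\nabla w\ge0$. Let $\alpha$ be the vector whose $(\varphi,u)$ entry is $\alpha_\varphi$. The geometric law gives
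$$a(\alpha-f^*)=(\Lambda-a)\nabla f^*.\tag{9}$$
Indeed, both sides equal $a\alpha_\varphi(1-a/\Lambda)^{u+1}$ for $u<m$, and both vanish for $u=m$.

Let $\xi=Ew$ and $Y=M-E$. These are linear functions of the state. The function $Y$ counts the missing pieces other than $k$, so $\ell\le Y\le K\ell$.

An upload by a member advances its count and lowers $Y$ by one. A download by a member removes it from the peers lacking $k$ and leaves $Y$ unchanged. The distribution of $(\varphi,u)$ among members is within $O(\eta)$ of that among all peers lacking $k$. Hence
$$\begin{aligned}QE&=a-d+O(\eta r),\\ QY&=\Lambda-a-b+O(\eta r),\\ Q\xi&=a(\alpha-f^*)-b\nabla f-dw+O(\eta r).\end{aligned}\tag{10}$$

Put $Z_0=|\xi|^2/E=E|w|^2$. Since $|\xi|=O(E)$, its first derivatives in $(\xi,E)$ are bounded and its second derivatives are $O(1/E)$. Taylor's formula, (9) and (10) yield
$$\begin{aligned}QZ_0&=2w\cdot Q\xi-|w|^2QE+O(r/E)\\&=-(a+d)|w|^2-2(\Lambda-a)\,w\cdot\nabla w+(\Lambda-a-b)\,g+O(\eta r),\end{aligned}$$
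where $g=2w\cdot\nabla f$.

The function $g$ is a polynomial in $f$, so it is bounded and its increments are $O(1/E)$. Thus $gY$ has bounded increments, and
$$Q(gY)=g\,QY+O\big(r(1+Y)/E\big)=(\Lambda-a-b)\,g+O(\eta r).$$
Take $Z=Z_0-gY$. ∎

Lemma 4 places no restriction on the number of peer seeds. It remains valid while a burst of seeds is draining the club.

## VII. Proof of Transience in Theorem 1

In each case we construct a function $V\le cn$ that has bounded increments and satisfies $QV\ge\delta r/2$ on $\{V>0\}$. We then show that this set can be reached. Lemma 10 gives linear growth with positive probability.

If such growth is possible from every state, then no state is recurrent. Since each set $\{n\le c\}$ is finite, the process is then transient.

The following device keeps $y$ small. Suppose $J$ is linear with $cy\le J\le c'y$, and put $\widehat J=\sqrt{\Gamma^2+J^2}$ for a constant $\Gamma\ge1$. Then $\widehat J\ge c(1+y)$. At any state where $QJ\le c-c'y$, Taylor's formula gives
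$$Q\widehat J\le\frac J\Gamma\,(c-c'y)^++O(r/\Gamma)=O(r/\Gamma).\tag{11}$$

### A. The case $\Delta_0>0$

Take $S=\mathcal F$, $J=M$, $\delta=\min(1/2,\Delta_0/c_0)$, and
$$V=W_0-\delta\Pi-\widehat J/\varepsilon.$$
For small $\varepsilon$, the inequality $V>0$ forces $\eta=O(\varepsilon)$, and then $QM\le\Lambda-cy$. By Lemma 2, (2) and (11),
$$QV\ge\big[\delta-O(\varepsilon)-O(1/(\varepsilon\Gamma))\big]r.$$
This is at least $\delta r/2$ if $\varepsilon$ is chosen small and then $\Gamma$ large.

Since $\Delta_0>0$, some arriving type has $\varphi(0)>K-|C|$. From any state, admit such a peer and complete it without letting it upload. This is possible because every piece can enter. It can then complete a second such peer and still be in debt, the second can complete a third, and so on. We reach states with arbitrarily many indebted seeds and boundedly many other peers. Since $\delta\le1/2$, these states eventually have $V>0$.

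### B. The case $\Delta_k>0$

Take $S=\mathcal F-\{k\}$. Here $a>0$, and $R<1$ by (7). Put $J=H+Y$ and $\delta=\Delta_k/c_0$, and note that $\delta\le(1-R)/3$. Define
$$V=(1-R)E-H-LZ-\delta\Pi-\widehat J/\varepsilon.$$
We choose $L$ large, then $\varepsilon$ small, then $\Gamma$ large. Once $\varepsilon$ is small relative to $1/L$,
$$V\le x_S-LE|w|^2-c(1+y)/\varepsilon.$$
So on $\{V>0\}$ we have $|w|^2\le1/L$ and $\bar\eta=O(\varepsilon)$. In particular $1-\rho\ge(1-R)/2$ there.

We also have $r=O(1+y)$ and, on this set, $b+d\ge cy$. By (5) and (10),
$$QJ=U+\Lambda-a-(1-\rho)d-b+O(\varepsilon r)\le c-c'y,$$
so (11) applies. By (5), (7), (8) and (10),
$$\begin{aligned}Q\big[(1-R)E-H-LZ\big]&\ge\Delta_k+d\big(L|w|^2-c|w|\big)-O(L\varepsilon r)\\&\ge\Delta_k-O(r/L)-O(L\varepsilon r).\end{aligned}$$
Together with (2) and (11), this gives
$$QV\ge\big[\delta-O(1/L)-O(L\varepsilon)-O(1/(\varepsilon\Gamma))\big]r\ge\delta r/2.$$
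It remains to reach $\{V>0\}$.

**Lemma 5.** *Suppose $\Delta_k>0$. From any state containing a member, one can reach a sequence of states along which $E\to\infty$, $y$ is bounded, and $w\to0$.*

*Proof.* We construct a sequence of possible events using auxiliary randomness. Any realization that obeys the laws of large numbers below will do.

Keep the given member as a reserve. In each round admit one peer, whose type is drawn independently with probabilities $\lambda_{C,\varphi}/\lambda$.

- A new peer lacking $k$ is given its missing pieces of $S$. It joins the end of a list and draws a *target*, an independent copy of $G_k$.
- A new peer holding $k$ draws an independent copy $B$ of $B_{K-|C|}$. It uploads piece $k$ exactly $B$ times, is given its missing pieces, and pays its debt with piece $k$. The recipients pay their debts in the same way, and so on. Peers that have paid leave.

Each piece of $S$ is supplied by the first listed peer whose number of uploads is below its target, or by the reserve if there is none. A listed peer is *ready* once it and all its predecessors have met their targets. Piece $k$ always goes to the first ready peer that lacks it. If there is none, the round *fails*: its remaining uploads of piece $k$ are skipped, and any unpaid seeds stay. All these events are possible under every useful policy.

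The total unmet target $T_i$ after round $i$ satisfies
$$T_i=(T_{i-1}-\text{pieces of }S\text{ supplied})^++\text{new target}.$$
The number supplied and the new target both have mean $(\Lambda-a)/\lambda$ per round, so $T_i=o(i)$ almost surely. By round $i$, a total of $(a/\lambda+o(1))i$ peers have been listed. Those beyond the first unready peer have made no uploads, so their targets sum to $o(i)$. By the law of large numbers, all but $o(i)$ listed peers are ready. This is immediate if $G_k\equiv0$.

The recipients of piece $k$ form an initial segment of the list, of length $e_i$ say. Each had met its target when it completed. Counting uploads of piece $k$ gives
$$e_i\le Ui/\lambda+Re_i+o(i).$$
By (7), $U/(1-R)<a$. Hence only finitely many rounds fail, and $y$ stays bounded.

The listed peers still lacking $k$ form a final segment whose length is at least a positive multiple of $i$. Their empirical distribution of rules and targets converges to the law from which these were drawn. All but $o(i)$ of them have met their targets, so $w\to0$. ∎

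Along this sequence $V/E\to1-R-2\delta>0$. This proves the assertion about linear growth.

Under random useful selection, a member can be created from any state: admit a peer lacking $k$ and give it the other pieces. If all peers arrive empty, then $U_s>0$ and $\Delta_1=\dots=\Delta_K$. In that case $K-1$ uploads by the fixed seed to a newcomer create a member for some $k$, whatever the policy. Theorem 1(a) follows. ∎

## VIII. Proof of Positive Recurrence in Theorem 1

Assume that $\Delta_0,\dots,\Delta_K$ are all negative. The parameter $\nu$ below will be the initial population.

**Lemma 6.** *There is $\delta>0$ with the following property. Given $c_*>0$ and sufficiently small $\varepsilon>0$, for all large $\nu$ and every collection $S$ there is a function $V_S$ such that, on*
$$\mathcal G_S=\{x_S\ge\nu/4,\ \ \ell\le(K+2)\varepsilon\nu,\ \ n\le c_*\nu\},$$
*its increments are $O(1)$ and*
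$$-O(\varepsilon\nu)\le V_S\le O(n),\qquad QV_S\le-\delta+O(\varepsilon r).$$
*The implied constants do not depend on $c_*$, $\varepsilon$ or $\nu$.*

*Proof.* On $\mathcal G_S$ we have $\eta=O(\varepsilon)$. For $S=\mathcal F$, take $V_S=W_0$ and apply Lemma 2.

Let $S\ne\mathcal F$. We first find constants $\kappa>0$ and $L\ge0$ such that $\kappa a<U$ and, when $\bar\eta\le1/4$,
$$QH\ge U-\kappa d-Ld|w|^2-O(\bar\eta r).\tag{12}$$
Terms containing $L$ are omitted when $L=0$. There are three cases.

- If $|S|\le K-2$, take $L=0$ and $\kappa$ small, and use (4).
- If $|S|=K-1$ and $a=0$, take $L=0$ and $\kappa=1$, and use (5).
- If $|S|=K-1$ and $a>0$, then (7) allows a choice with $\max(0,1-R)<\kappa<U/a$. For large $L$ we have $1-\rho\le1-R+c|w|\le\kappa+L|w|^2$, and (5) gives (12).

Let $\psi(0)=0$. Let $\psi'$ equal one on $[0,\varepsilon\nu]$, decrease linearly to zero on $[\varepsilon\nu,2\varepsilon\nu]$, and vanish afterwards. Define
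$$V_S=\kappa E-\psi(H)+LZ.$$
The bounds on $V_S$ and its increments follow from Lemma 4.

If $H\le3\varepsilon\nu$, then $\bar\eta=O(\varepsilon)$. For $\nu\ge\varepsilon^{-2}$, Taylor's formula and (12) give
$$Q\psi(H)\ge\psi'(H)(U-\kappa d)-Ld|w|^2-O(\varepsilon r).\tag{13}$$
If $H>3\varepsilon\nu$ and $\nu$ is large, both $Q\psi(H)$ and $\psi'(H)$ vanish, so (13) still holds.

Whenever $\psi'(H)<1$ we have $H>\varepsilon\nu$, and then (3) gives $d\ge c\varepsilon\nu/c_*>U/\kappa$ for large $\nu$. Consequently $\psi'(H)(U-\kappa d)\ge U-\kappa d$ throughout $\mathcal G_S$. Combining (13) with $QE\le a-d$ and (8) gives
$$QV_S\le\kappa a-U+O(\varepsilon r).$$
There are finitely many $S$, so a common $\delta$ exists. ∎

**Lemma 7.** *Let $\tau=\inf\{t:N_t\le\nu/2\}$. There is a constant $T$ such that $\mathbb P\{\tau>T\nu\}\to0$ as $\nu\to\infty$, uniformly over initial states with $\nu$ peers.*

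*Proof.* The constant $T$ is specified in Step 4. We take $\varepsilon$ small depending on $T$, and then $\nu$ large. Put $c_*=2+\lambda T$. For each $S$, let $M_S$ be the total number of pieces that the laggards lack, so that $\ell\le M_S\le K\ell$.

By Lemma 11, with probability tending to one, the inequalities
$$A_t-A_s\le\lambda(t-s)+\varepsilon\nu,\qquad V(X_t)-V(X_s)\le\int_s^tQV(X_v)\,dv+\varepsilon\nu\tag{14}$$
hold for all $s\le t\le T\nu$. Here $V$ may be $\Pi$ or any $M_S$. It may also be $V_S$, provided the process stays in $\mathcal G_S$ during $[s,t]$.

Suppose that (14) holds and $\tau>T\nu$. We derive a contradiction. On $[0,T\nu]$ we have $\nu/2<N_t\le2\nu+\lambda t\le c_*\nu$. By (2) and (14),
$$\int_0^{T\nu}r(X_t)\,dt\le c_T\nu,\tag{15}$$
where $c_T$ depends on $T$ but not on $\varepsilon$ or $\nu$.

*Step 1: Most times are pure.* Call a time *$S$-pure* if $n-x_S\le\varepsilon\nu$ at that time, and *pure* if it is $S$-pure for some $S$. Of two peers with different collections, at least one can serve the other. At a time that is not pure, therefore,
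$$r\ge\frac{\mu}{2n}\sum_Cx_C(n-x_C)\ge\frac{\mu\varepsilon\nu}2.$$
By (15), such times have total length at most $2c_T/(\mu\varepsilon)$. For large $\nu$, every subinterval of $[0,T\nu]$ of length $\varepsilon\nu$ contains a pure time.

*Step 2: The dominant collection can only increase.* Let $s$ be $S$-pure, so that $M_S(X_s)\le K\varepsilon\nu$. Every peer that is not a laggard can serve every laggard. Thus
$$QM_S\le\Lambda-\mu\ell(n-\ell)/n.$$
When $K\varepsilon\nu\le M_S\le(K+2)\varepsilon\nu$, we have $\varepsilon\nu\le\ell\le n/2$, and this drift is negative. An upward crossing of this range would require an increase of at least $2\varepsilon\nu-K$ under negative drift, contrary to (14). Hence
$$\ell\le(K+2)\varepsilon\nu\quad\text{throughout }[s,T\nu].\tag{16}$$
In particular, if a later time is $S'$-pure, then $S'\supseteq S$.

*Step 3: No collection dominates for long.* Let $s<t$ both be $S$-pure. By Step 2, every pure time between them is $S$-pure. By Step 1, every time in $[s,t]$ is followed within $\varepsilon\nu$ by an $S$-pure time.

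Only arrivals increase $E$, so (14) gives $E\ge\nu/2-(\lambda+2)\varepsilon\nu$ throughout $[s,t]$. By (16), $x_S\ge E-\ell\ge\nu/4$. The process therefore stays in $\mathcal G_S$ during $[s,t]$.

Lemma 6, (14) and (15) now give
$$\delta(t-s)\le O(N_s)+O(\varepsilon\nu)+O(\varepsilon c_T\nu).$$
Taking $\varepsilon c_T\le1$, we obtain
$$t-s\le c_1(\nu+s),\tag{17}$$
where $c_1$ depends only on the model and not on $T$.

*Step 4: Choice of $T$.* Put $t_0=0$, $t_{i+1}=(1+c_1)(t_i+2)$, and $T=t_{K+1}+1$. For $0\le i\le K+1$, choose an $S_i$-pure time $s_i\in[t_i\nu,(t_i+1)\nu]$. Then $s_{i+1}-s_i>c_1(\nu+s_i)$. By Step 2 and (17),
$$S_0\subsetneq S_1\subsetneq\dots\subsetneq S_{K+1}.$$
No chain of collections is this long. ∎

Theorem 1(b) follows from Lemmas 7 and 12. ∎

## IX. Extensions

### A. Network Coding

As in [1], let collections be subspaces of $\mathcal F=\mathbb F_q^K$, and let $|C|$ denote dimension. At a contact, the caller sends a uniform vector of its subspace. This counts as a transfer, and as an upload for the rules, only if it enlarges the recipient's subspace. The entry assumption becomes: $U_s>0$, or the arriving subspaces span $\mathcal F$.

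Put $\chi_i=1-q^{-i}$ and $\chi=\chi_1$. Redefine $B_i$ as a sum of independent geometric variables on $\mathbb Z_+$ with means $\chi/\chi_1,\dots,\chi/\chi_i$. For a hyperplane $S$, let $a_S$ be the arrival rate of subspaces contained in $S$, and define $G_S$ from $a_S/\Lambda$ as before. Keep $\Delta_0$, and set
$$\Delta_S=a_S-\chi(U_s+\theta\lambda)-\sum_{C\subseteq S,\ \varphi}\lambda_{C,\varphi}\,\mathbb E\varphi(G_S)-\sum_{C\not\subseteq S,\ \varphi}\lambda_{C,\varphi}\,\mathbb E\big[B_{K-|C|}+\varphi(B_{K-|C|})\big].$$

**Theorem 8.** *(a) If $\Delta_0>0$, the coded process is transient. If $\Delta_S>0$ for some hyperplane $S$, then $\liminf N_t/t>0$ with positive probability from any state containing a peer with subspace $S$. In this second case the process is transient if $U_s>0$ or if all rules are zero.*

*(b) If $\Delta_0<0$ and $\Delta_S<0$ for every hyperplane $S$, the coded process is stable.*

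*Proof.* Repeat Sections VI–VIII with hyperplanes in place of the sets $\mathcal F-\{k\}$. Read "lacks $k$" as "is contained in $S$", and read an upload of piece $k$ as a transfer from a helper to a member.

A contact from $C$ to $C'$ succeeds with probability $1-q^{|C\cap C'|-|C|}$. This is zero if $C\subseteq C'$ and at least $\chi\ge1/2$ otherwise. Define $d$ and $b$ as the actual download and upload rates of the members. Then (3) holds up to a factor of two, all upper bounds on transfer rates persist, and all lower bounds lose at most a factor of two. For a hyperplane, $Y=M-E$ still satisfies $\ell\le Y\le K\ell$, and (10) is unchanged. Chains of subspaces have at most $K+1$ terms.

Exact rates were needed only for (5). For a hyperplane $S$ we have $d=\chi(U_s+\mu z)x_S/n$. A helper of dimension $K-i$ uploads to members at rate $\chi\mu x_S/n$ and downloads from them at rate $\chi_i\mu x_S/n$. Use the new $B_i$, and replace $\theta$ by $\chi\theta$ in the values of helpers, in $\rho$ and in $R$. Identity (6) becomes
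$$\chi\,[h_\varphi(i,u+1)-h_\varphi(i,u)]+\chi_i\,[h_\varphi(i-1,u)-h_\varphi(i,u)]=-\chi.$$
So (5) holds with $\chi U_s$ in place of $U_s$ in $U$, and $a(1-R)-U=\Delta_S$.

It remains to create a member from an arbitrary state when $\Delta_S>0$. Since $a_S>0$, the fixed seed can do so if $U_s>0$.

Suppose instead that all rules are zero. Let $S'$ be the sum of the arriving subspaces contained in $S$. Such arrivals can bring one of their number to $S'$. That peer can then be brought, one dimension at a time, to some hyperplane $S''\supseteq S'$. Every arriving subspace contained in $S$ is contained in $S''$, so $\Delta_{S''}\ge\Delta_S>0$. ∎

With zero rules, this closes the gap in [1, Section VIII-B]. In the example considered there, $U_s=0$, $\gamma=\infty$, and a fraction $\beta$ of the peers arrive with one uniformly random coded piece while the rest arrive empty. For $K\ge2$ the exact threshold is
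$$\beta^*=\Big[\chi+\chi^2\sum_{i=1}^{K-1}\frac1{1-q^{-i}}\Big]^{-1}.$$
For $q=2$ and $K=200$, the bounds of [1] place the threshold between $0.01$ and $0.02$. Its value is approximately $0.01974$.

### B. The Borderline of Stability

Theorem 1 does not decide the case $\max(\Delta_0,\dots,\Delta_K)=0$. The most natural instance has a direct answer.

**Proposition 9.** *Suppose $U_s>0$ and every peer must upload as much as it downloads, so that a peer arriving with $C$ follows $\varphi(u)=(K-|C|-u)^+$. Then the process is transient.*

*Proof.* Arrivals and departures leave $W_0=D-M$ unchanged. A transfer lowers $M$ by one and $D$ by at most one, so $W_0$ never decreases. An upload by the fixed seed raises it. From any state such an upload has positive probability, possibly after an arrival, and the state can then never be revisited. No state is recurrent. ∎

## X. Conclusion

A rule based on the upload counter has to pass two tests. In a crowd of seeds, peers finish with count zero, and the rule must on average ask less of them than they took. In a one-club, peers finish with a geometric count, and the rule must ask enough of them to cover the shortfall in the rare piece. For empty arrivals, no dwelling and $K\ge4$, the common share ratios that pass both tests at every load run from about $\sqrt{2/K}$ up to, but excluding, one.

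The proofs rely on uniform contacts and equal peer rates. They give no useful bound on download times. A natural next step is to find the ratio within the stable range that minimizes the mean time a peer spends in the system.

## XI. Appendix

The following lemmas apply to both the coded and the uncoded process.

**Lemma 10.** *Suppose that, on $\{V>0\}$, the function $V$ has bounded increments and $QV\ge\delta r$ for some $\delta>0$. From any state in this set, $\liminf V(X_t)/t>0$ with positive probability.*

*Proof.* Let $V_i$ be the value after $i$ events, stopped when it first becomes nonpositive. Before stopping, its increments are bounded and have conditional mean at least $\delta$. For small $s>0$, the sequence $e^{-sV_i}$ is therefore a supermartingale, and the probability of stopping is at most $e^{-sV_0}<1$.

If there is no stopping, the strong law for martingales with bounded increments gives $\liminf V_i/i\ge\delta$. At least $A_t$ events occur by time $t$, and $A_t/t\to\lambda$. ∎

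**Lemma 11.** *Fix $T,\varepsilon,c>0$. Let $V$ have increments bounded by $c$ on a set $\mathcal G$, where both may depend on $\nu$. Uniformly over initial states with $\nu$ peers, the following holds with probability tending to one. The first inequality in (14) is true for all $s\le t\le T\nu$, and the second is true for all such $s,t$ for which the process stays in $\mathcal G$ during $[s,t]$.*

*Proof.* Sum the increments of $V$ over the events up to time $t$ that start in $\mathcal G$, and subtract $\int_0^t(\mathbf 1_{\mathcal G}\,QV)(X_v)\,dv$. The result is a martingale. Its second moment at time $T\nu$ is at most $c^2$ times the mean number of events, and hence at most $c^2(K+2)(1+\lambda T)\nu$. By Doob's inequality, its absolute value stays below $\varepsilon\nu/2$ with probability tending to one. The same argument applies to $A_t-\lambda t$. ∎

**Lemma 12.** *The conclusion of Lemma 7 implies that the process is stable.*

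*Proof.* Fix an integer $p\ge1$ and let $\sigma=\min(\tau,T\nu)$. Up to time $\sigma$, the ratio $N_t/\nu$ is at most $1+A_{T\nu}/\nu$, whose moments are bounded uniformly in $\nu\ge1$. Also $N_\sigma\le\nu/2$ with probability tending to one. By Cauchy–Schwarz, there are constants $\nu_0$ and $c_p$ such that, from every state with $\nu>\nu_0$ peers,
$$\mathbb EN_\sigma^{p+1}\le\tfrac34\nu^{p+1},\qquad\mathbb E\int_0^\sigma(1+N_t^p)\,dt\le c_p\nu^{p+1}.$$
Restart at $\sigma$, and repeat until a stage ends in the finite set $\mathcal B=\{n\le\nu_0\}$. Summing a geometric series shows that the integral of $1+N_t^p$ up to the hitting time of $\mathcal B$ has mean at most $4c_p\nu^{p+1}$.

Only finitely many states can be reached from $\mathcal B$ in one event. The successive visits to $\mathcal B$ thus form a finite Markov chain, and the integral of $1+N_t^p$ between visits has bounded mean. This chain almost surely reaches a recurrent state. The integral over a cycle from such a state has finite mean, so its class is positive recurrent and has a finite stationary $p$th moment. Every closed class meets $\mathcal B$, so there are finitely many. Since $p$ was arbitrary, the process is stable. ∎
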